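# WHEN A FEW EVALUATIONS SUFFICE FOR CELL-LOCAL ONLINE LEARNING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In an online submodular–concave game with supplied Lovász cells, multiplicative weights attains minimizer regret $O(M\sqrt{ET\log n})$ over $T$ rounds and $E$ epochs, for payoffs bounded by $M$. It evaluates all $n+1$ vertices of the cell in every round. We obtain the same rate from $O(\log^2 n)$ simultaneous evaluations. More generally, any $q\ge2$ evaluations per round give expected regret of order $M\sqrt{ET\log n}\,(1+\log n/\sqrt q)$. A lower bound built from globally submodular losses matches this rate for every $q$ when $T/E\ge n$. In that range, $\Theta(\log^2n)$ evaluations are therefore necessary and sufficient, and the two-evaluation rate is $\Theta(M\sqrt{ET\log^3n})$. With bandit feedback we obtain $O(ME^{1/3}T^{2/3}\log n)$, which is optimal for epoch lengths from polylogarithmic to quadratic in $n$. The algorithms evaluate random sets outside the cell to detect good vertices inside it.

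## 1 INTRODUCTION

An ordering of $n$ elements determines a Lovász cell, whose vertices form a chain of $n+1$ sets. Anonymous (2027, Theorem 4.1) shows that a learner who is told the cell of each epoch can guarantee epochwise regret
$$5M\sqrt{ET\log(n+1)}+4L_yD_{\mathcal Y}\sqrt{ET}.\tag{1}$$
The regret is logarithmic in the size of the cell, but the feedback is linear in it. Sampling $q$ vertices per round with a standard limited-advice method multiplies the first term by $\sqrt{n/q}$ (Seldin et al., 2014). This leads to our question: *How many function values does the logarithmic rate require?*

The obstacle is a hidden dip. A bounded submodular function can be constant along the chain except at one vertex, where it is much smaller. A learner who evaluates only vertices needs $\Omega(n)$ evaluations to find it. Submodularity, however, makes the dip visible on random sets near the chain.

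We cut the chain at quantiles of the current weights. Differences between cut points estimate the coarse shape of the loss, and random probes test the gaps for dips. A gap that might contain a dip receives extra weight. This optimism is cheap, because every gap has little weight and the oscillations of disjoint gaps sum to $O(M)$.

The resulting algorithm recovers (1), up to a constant, with $O(\log^2n)$ evaluations in place of $n+1$. With two evaluations it loses one factor of $\log n$. Both statements are sharp, by an adversary who places a discrete Hilbert kernel at the quantiles of the learner's posterior. The same tools give matching bounds under bandit feedback.

**Relation to limited-feedback learning.** The closest work is Zuo (2026), on two-point feedback for ordered experts, and Okoroafor et al. (2023), who query at quantiles of exponential weights. Bounded variation along the chain cannot by itself give our bounds (Proposition 5.4). Appendix D compares the results and credits the techniques we use.

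## 2 Background

**Submodular–concave games.** Write $[k]=\{1,\dots,k\}$ and $[0]=\varnothing$. A set function is submodular if $f(S)+f(S')\ge f(S\cup S')+f(S\cap S')$. A payoff $f(S,y)$ is submodular–concave if it is submodular in $S\subseteq[n]$ and concave in $y\in\mathcal Y$.

**Lovász extension.** For $x\in[0,1]^n$, let $f_L(x,y)=\int_0^1f(\{i:x_i\ge u\},y)\,du$ (Lovász, 1983). The cell of an ordering is the convex hull of the indicators of its prefixes $C_0\subset\dots\subset C_n$. The extension is affine on this cell. Within an epoch we relabel elements so that $C_k=[k]$.

**Notation.** Put $\Lambda=\lceil\log_2(n+1)\rceil$. Other logarithms are natural. For a vector $g$, write $g(S)=\sum_{i\in S}g_i$. The letters $c,C$ denote positive universal constants.

## 3 Problem Setup

**Protocol and feedback.** The horizon is split into at most $E$ epochs $I_j$. When an epoch begins, the learner is told so and receives its cell $P_j$. The adversary chooses boundaries, cells, and objectives with knowledge of all earlier rounds. The learner does not know $T$, $E$, or the epoch lengths.

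With *$q$ evaluations*, the learner chooses $(x_t,y_t)\in[0,1]^n\times\mathcal Y$ and sets $S_{t,1},\dots,S_{t,q}\subseteq[n]$ simultaneously. It then sees the values $f_t(S_{t,i},y_t)$. *Bandit feedback* is the case $q=1$ with the further requirement $x_t=\mathbf 1_{S_{t,1}}$.

**Epochwise regret.** We keep the benchmark of Anonymous (2027):
$$\mathrm{Reg}_T=\sum_j\Big[\max_{y\in\mathcal Y}\sum_{t\in I_j}f_L^t(x_t,y)-\min_{x\in P_j}\sum_{t\in I_j}f_L^t(x,y_t)\Big].$$

**Assumption 3.1** (Payoffs and maximizer access). Each $f_t$ is submodular–concave, continuous in $y$, and bounded in absolute value by a known $M$. The set $\mathcal Y$ is nonempty, compact, and convex, has Euclidean diameter $D_{\mathcal Y}$, and admits exact projection. After play, the learner receives one supergradient in $y$ at $(x_t,y_t)$, of norm at most a known $L_y$.

No subgradient in $x$ is supplied. Our algorithms always play a set, so the supergradient concerns only that set.

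## 4 Cell-Local Upper Bounds from Few Evaluations

We first state the main guarantee. We then describe the probes and the algorithm, and adapt them to bandit feedback.

### 4.1 Few-evaluation guarantee

**Theorem 4.1** (Epochwise regret with $q$ evaluations). *Under Assumption 3.1, for every $q\ge2$, Algorithm 1 with projected ascent satisfies*
$$\mathbb E\,\mathrm{Reg}_T\le CM\sqrt{ET\Lambda}\,\Big(1+\frac{\Lambda}{\sqrt q}\Big)+4L_yD_{\mathcal Y}\sqrt{ET}.$$
*If the adversary fixes the boundaries in advance, the bound also holds with probability $1-\delta$ after its first term is multiplied by $1+\log(2/\delta)/\Lambda$.*

*Proof.* Lemma B.2 bounds the minimizer's regret in one block of the doubling schedule below. Appendix B.4 adds the maximizer's regret and sums over blocks. □

Taking $q=2\Lambda^2$ gives (1) up to the constant in its first term, for all $n$, $E$, and $T$.

### 4.2 Anchors, gaps, and probes

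Fix a round and write $f=f_t(\cdot,y_t)/M$. Given a positive probability vector $\nu$ on $\{0,\dots,n\}$ and an integer $K\ge1$, define the *anchors*
$$a_i=\min\{k:\nu_0+\dots+\nu_k>i/K\}\quad(0\le i<K),\qquad a_K=n+1.$$
Then $a_0=0$, and for $i\le j$,
$$\nu(\{k:a_i<k<a_j\})\le(j-i)/K.\tag{2}$$
The sets $G_i=\{k:a_i\le k<a_{i+1}\}$ partition the chain indices. The *gap* $B_i=\{k:a_i<k<a_{i+1}\}$ is also an interval of ground elements. For $X\subseteq B_i$, put
$$h_i(X)=f(C_{a_i}\cup X)-f(C_{a_i}),\qquad\omega_i=\max_{X\subseteq B_i}|h_i(X)|.$$

A *probe* of a gap is a random subset $R$ of it. To draw one, choose uniformly among $\Lambda+3$ types.

- For type $s\in\{0,\dots,\Lambda-1\}$, cut the gap into consecutive pieces of length $2^s$, the last possibly shorter. Give each piece $D$ an independent uniform sign $\sigma_D$. Include each element of $D$ independently with probability $1/2+\sigma_D/6$.
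- For the other three types, include each element independently with probability $1/3$, $2/3$, and $1$, respectively.

### 4.3 Weight updates

**Doubling schedule.** Split each epoch into blocks of capacities $H=1,2,4,\dots$, the last possibly unfinished. Both players restart in every block. The maximizer runs projected ascent with step $D_{\mathcal Y}/(L_y\sqrt H)$.

**Edges.** When $K$ is a power of two, call each $e\in\{1,\dots,K-1\}$ an *edge*, and let $d(e)$ be the largest power of two dividing $e$. Define
$$\Delta_e=f(C_{a_e})-f(C_{a_{e-d(e)}}),\qquad U_e=\{k:a_e\le k<a_{e+d(e)}\},\qquad\tau_e=\frac{d(e)}{2\Lambda K}.$$

**Algorithm 1** (One block of capacity $H$). Set $r=\min\{\lfloor q/2\rfloor,\Lambda^2\}$ and $\eta=\sqrt{r/(\Lambda H)}$. If $\eta>r/(768\Lambda^2)$, play $\varnothing$ throughout the block. Otherwise let $K$ be the largest power of two not exceeding $\min\{2^{\Lambda+1},r/(768\eta\Lambda)\}$. Start from uniform $p$ on $\{0,\dots,n\}$ and repeat:

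1. Play $C_k$ with $k\sim p$. Form the anchors of $\nu_k=p_k/2+1/(2n+2)$.
2. Draw $r$ independent tests. Each selects edge $e$ with probability $\tau_e$, selects gap $i$ with probability $1/(2K)$, and is otherwise idle.
3. For each test of an edge $e$, evaluate $\Delta_e$ and divide $p_k$ by $1+\eta\Delta_e/(r\tau_e)$ for all $k\in U_e$.
4. For each test of a gap $i$, evaluate $h_i(R)$ at a fresh probe $R$, and flag the gap with probability $|h_i(R)|/2$.
5. Double $p_k$ once for every $k$ in a flagged gap. Normalize $p$.

Step 2 is well defined because $\sum_e\tau_e=\log_2K/(4\Lambda)\le1/2$. Each test uses two sets, and all sets can be chosen before any value is seen.

### 4.4 Bandit feedback

A single evaluation cannot reveal a difference. Instead, Lemma A.2 supplies weights that turn a probe into a linear underestimate of every vertex value in its gap.

**Theorem 4.2** (Bandit epochwise regret). *Under Assumption 3.1 and bandit feedback, Algorithm 2 of Appendix B.3 with projected ascent satisfies*
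$$\mathbb E\,\mathrm{Reg}_T\le CME^{1/3}T^{2/3}\Lambda+4L_yD_{\mathcal Y}\sqrt{ET}.$$

*Proof.* Combine Lemma B.3 with Appendix B.4. □

## 5 Lower Bounds and the Cost of Feedback

Throughout this section, $E\le T$, $H=\lfloor T/E\rfloor$, and $\mathcal Y$ is a singleton. The statements hold for any prescribed sequence of $E$ cells and for every randomized learner. All losses are submodular on the whole of $2^{[n]}$ and bounded by $M$. Appendix C gives the proofs.

### 5.1 The dependence on the evaluation budget is sharp

**Theorem 5.1** (Lower bound with $q$ evaluations). *If $H\ge\Lambda$, an adaptive adversary forces*
$$\mathbb E\,\mathrm{Reg}_T\ge cM\sqrt{ET\Lambda}\,\Big(1+\frac{\log\min\{n,H/\Lambda\}}{\sqrt q}\Big).$$

Since $1+\log(n/\Lambda)\ge c\Lambda$, this matches Theorem 4.1 when $H\ge n$.

**Corollary 5.2.** *For $T/E\ge n$ and $q\ge2$, the minimax expected regret is $\Theta\big(M\sqrt{ET\Lambda}\,(1+\Lambda/\sqrt q)\big)$. In particular, $\Theta(\Lambda^2)$ simultaneous evaluations are necessary and sufficient for the rate in (1).*

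### 5.2 The bandit rate is sharp

**Theorem 5.3** (Bandit lower bound). *If $n\ge C$ and $\Lambda^9\le H\le n^2$, an adaptive adversary forces $\mathbb E\,\mathrm{Reg}_T\ge cME^{1/3}T^{2/3}\Lambda$ under bandit feedback.*

### 5.3 Evaluations must leave the cell

**Proposition 5.4** (Vertex evaluations). *Let $n\ge4$. A learner whose $q$ evaluations are always vertices of the current cell can be forced to have $\mathbb E\,\mathrm{Reg}_T\ge\frac12ME\min\{H,\lfloor n/(4q)\rfloor\}$.*

## 6 Conclusion

The logarithmic regret of cell-local learning needs only polylogarithmically many function values per round. We determined the tradeoff between evaluations and regret up to constants for $T/E\ge n$, and the bandit rate over a wide range of epoch lengths. The exact logarithmic factors for $q\ge2$ remain open when epochs have length $n^{o(1)}$.

# APPENDIX

## A Structural Foundations

### A.1 Disjoint intervals have bounded total oscillation

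**Lemma A.1.** *Let $f$ be submodular with $|f|\le1$. Let $B_i=\{a_i+1,\dots,b_i\}$ be disjoint intervals of $[n]$, and define $h_i,\omega_i$ as in Section 4.2. Then $\sum_i\omega_i\le6$. In particular, $\sum_k|f(C_k)-f(C_{k-1})|\le6$.*

*Proof.* Add intervals to obtain a partition of $[n]$, listed from left to right. For any $X_i\subseteq B_i$, submodularity gives
$$h_i(X_i)\le f(X_1\cup\dots\cup X_i)-f(X_1\cup\dots\cup X_{i-1}).$$
Telescoping shows that $\sum_i\max h_i\le2$. Submodularity also gives $-h_i(X)\le h_i(B_i\setminus X)-h_i(B_i)$. Since $\sum_ih_i(B_i)=f([n])-f(\varnothing)\ge-2$, we get $\sum_i\max(-h_i)\le4$. Both maxima are nonnegative, so $\omega_i$ is at most their sum. Singleton intervals give the last claim. □

### A.2 One probe underestimates every prefix

**Lemma A.2.** *Let $R$ be a probe of $[m]$, where $m\le n$. There are weights $w_1,\dots,w_m$, determined by the probe's type and signs, with $|w_k|\le24\Lambda$ and the following property. For every submodular $h$ on $[m]$ with $h(\varnothing)=0$ and $|h|\le\omega$,*
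$$h([k])-14\omega\le\mathbb E[w_kh(R)]\le h([k]).$$

*Proof.* Let $F(z)$ be the mean of $h$ when each $i$ is included independently with probability $z_i$. Then $F$ is multilinear, and submodularity makes each $\partial_iF$ nonincreasing in every coordinate. Write $F_u=F(u\mathbf 1)$.

**Gradient envelopes.** Let $z^{(i)}$ equal $1$ on $[i]$ and $2/3$ elsewhere. Define
$$g_i=h([i])-h([i-1])=\partial_iF(\mathbf 1_{[i-1]}),\qquad\alpha_i=\partial_iF(z^{(i-1)}),\qquad\beta_i=\partial_iF(\tfrac13\mathbf 1).$$
Monotonicity gives $\alpha\le g$, and $\alpha\le\nabla F\le\beta$ on $[1/3,2/3]^m$. Since $F(z^{(i)})-F(z^{(i-1)})=\alpha_i/3$, we have $\alpha([m])=3F_1-3F_{2/3}$. Integrating along the diagonal from $0$ to $\frac13\mathbf 1$ gives $\beta([m])\le3F_{1/3}$. Therefore
$$(g-\alpha)([m])=3F_{2/3}-2F_1\le5\omega,$$
$$(\beta-\alpha)([m])\le\Gamma_*:=3F_{1/3}+3F_{2/3}-3F_1\le9\omega.$$

**Weights.** Since $k<2^\Lambda$, the prefix $[k]$ is a disjoint union of pieces $D_s$, one of type $s$ for each nonzero binary digit $s$ of $k$. For such a type, put $w_k=6(\Lambda+3)\sigma_{D_s}$. For any other type $s$, put $w_k=0$. For the three remaining types, let $w_k/(\Lambda+3)$ be $-3,-3,3$, respectively. Then $\mathbb E[w_kh(R)]=\Gamma_k-\Gamma_*$, where
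$$\Gamma_k=\sum_{s}6\,\mathbb E[\sigma_{D_s}h(R)\mid\text{type }s]$$
and the sum runs over the nonzero digits of $k$.

**Comparison.** Condition on all signs except $\sigma_{D_s}$. The summand becomes three times the change in $F$ when the coordinates in $D_s$ move from $1/3$ to $2/3$. It thus lies between $\alpha(D_s)$ and $\beta(D_s)$, so $\alpha([k])\le\Gamma_k\le\beta([k])$. Because $g-\alpha$ and $\beta-\alpha$ are nonnegative,
$$g([k])-5\omega\le\Gamma_k\le\alpha([k])+\Gamma_*\le g([k])+\Gamma_*.$$
Subtract $\Gamma_*$ and use $g([k])=h([k])$. □

## B Proofs: Upper Bounds

Losses are divided by $M$ in this appendix. Within a round, expectations are conditional on the past and on the current loss function.

### B.1 A potential inequality

**Lemma B.1.** *Start from uniform $p_1$ on $\{0,\dots,n\}$ and update $p_{t+1,k}\propto p_{t,k}/Z_{t,k}$, where $Z_{t,k}>0$. Suppose that $\epsilon\ge0$ and that in each round*
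$$\mathbb EZ_k\le e^{\eta\ell_k}\ \text{ for all }k,\qquad\mathbb E\sum_kp_k/Z_k\le e^{-\eta\langle p,\ell\rangle+\eta\epsilon}.\tag{3}$$
*On a block stopped adaptively after at most $H$ rounds,*
$$\sum_t\langle p_t,\ell_t\rangle-\min_k\sum_t\ell_{t,k}\le\epsilon H+\frac{2(\Lambda+\zeta)}\eta$$
*for a random variable $\zeta$ with $\mathbb Ee^\zeta\le1$, and hence $\mathbb E\zeta\le0$.*

*Proof.* Put
$$X=\frac1{n+1}\sum_k\prod_tZ_{t,k}e^{-\eta\ell_{t,k}},\qquad Y=\prod_t\Big(\sum_k\frac{p_{t,k}}{Z_{t,k}}\Big)e^{\eta\langle p_t,\ell_t\rangle-\eta\epsilon}.$$
By (3), both are stopped supermartingales of mean at most one. So $\zeta=\frac12\log(XY)$ satisfies $\mathbb Ee^\zeta\le1$, by Cauchy–Schwarz. The product of the normalizers in $Y$ equals $(n+1)^{-1}\sum_k\prod_tZ_{t,k}^{-1}$. Keeping the term of one index $k$ in both sums gives
$$XY\ge(n+1)^{-2}\exp\Big(\eta\sum_t(\langle p_t,\ell_t\rangle-\ell_{t,k})-\eta\epsilon H\Big).$$
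Take logarithms and use $\log(n+1)\le\Lambda$. □

Both applications use the inequality
$$(1+W)^{-1}\le1-W+2W^2\qquad(|W|\le1/2).\tag{4}$$

### B.2 The block bound for Algorithm 1

**Lemma B.2.** *If $\eta\le r/(768\Lambda^2)$, Algorithm 1 satisfies (3) with $\ell_k=f(C_k)-f(\varnothing)$ and $\epsilon=C\eta\Lambda^2/r$. In every block, its expected regret is at most $C\sqrt{H\Lambda^3/r}$.*

*Proof.* If $\eta>r/(768\Lambda^2)$, then $H<768^2\Lambda^3/r$ and the trivial bound $2H$ suffices. Assume the opposite, so that $\eta\le1/768$ and $r/(768\eta\Lambda)\ge1$.

**Edges.** For $k\in G_i$, write $\bar\ell_k=\ell_{a_i}$. The edges with $k\in U_e$ are those with $e\le i<e+d(e)$. Their intervals $(e-d(e),e]$ form the binary decomposition of $(0,i]$. Telescoping and Lemma A.1 give
$$\sum_{e:k\in U_e}\Delta_e=\bar\ell_k,\qquad\sum_{e:k\in U_e}|\Delta_e|\le6.\tag{5}$$
Edges with equal $d(e)$ have disjoint intervals, there are at most $2\Lambda$ values of $d(e)$, and $|\Delta_e|\le2$. Hence $\sum_e\Delta_e^2\le24\Lambda$.

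If $\Delta_e\ne0$, then $a_{e-d(e)}<a_e$, so $U_e$ lies strictly between $a_{e-d(e)}$ and $a_{e+d(e)}$. By (2) and $p\le2\nu$, we then have $p(U_e)\le4d(e)/K=8\Lambda\tau_e$.

For a single test, let $W_k=\eta\Delta_e/(r\tau_e)$ if it selects an edge $e$ with $k\in U_e$, and let $W_k=0$ otherwise. Then $|W_k|\le4\eta\Lambda K/r\le1/2$ and $\mathbb EW_k=\eta\bar\ell_k/r$. Put $v_k=r\,\mathbb EW_k^2$. The estimates above yield
$$v_k\le\frac r2\mathbb E|W_k|\le3\eta,\qquad\sum_kp_kv_k=\frac{\eta^2}r\sum_e\frac{p(U_e)\Delta_e^2}{\tau_e}\le\frac{192\eta^2\Lambda^2}r.\tag{6}$$

**Flags.** Let $\Phi_k$ indicate that a single test flags a gap containing $k$. Put $\phi_k=\mathbb E\Phi_k$ and $s_k=(\bar\ell_k-\ell_k)_+\le2$. For $k\in B_i$, we have $\phi_k=\mathbb E|h_i(R)|/(4K)$, while Lemma A.2 gives $s_k\le24\Lambda\,\mathbb E|h_i(R)|$. The choice of $K$ therefore implies
$$8\eta s_k/r\le\phi_k\le\omega_i/(4K).\tag{7}$$
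For an anchor, $\phi_k=s_k=0$. With superscripts indexing the $r$ tests, the update divides $p_k$ by
$$Z_k=2^{-\max_j\Phi_k^j}\prod_j(1+W_k^j).$$
Note that $W_k^j=0$ whenever $\Phi_k^j=1$.

**First condition.** Let $A=1+\eta\bar\ell_k/r\le2$. Since $2^{-\max_j\Phi^j}=\frac12+\frac12\prod_j(1-\Phi^j)$, independence and (7) give
$$\mathbb EZ_k=\frac{A^r+(A-\phi_k)^r}2\le e^{\eta\bar\ell_k}\,\frac{1+e^{-4\eta s_k}}2\le e^{\eta\bar\ell_k}(1-\eta s_k)\le e^{\eta\ell_k}.$$
Here we used $e^{-u}\le1-u/2$ on $[0,1]$.

**Second condition.** Let $A'=\mathbb E(1+W_k)^{-1}$. Since $2^{\max_j\Phi^j}=2-\prod_j(1-\Phi^j)$,
$$\mathbb EZ_k^{-1}=2(A')^r-(A'-\phi_k)^r\le(A')^r+r\phi_k(A')^{r-1}.$$
By (4) and (6), $A'\le e^{u/r}$, where $u=-\eta\bar\ell_k+2v_k$ and $|u|\le8\eta$. Hence
$$\mathbb EZ_k^{-1}\le1-\eta\bar\ell_k+2v_k+64\eta^2+2r\phi_k.$$
Let $\xi=\sum_ip(B_i)\omega_i$. Averaging over $p$ and using (6) and (7) gives
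$$\sum_kp_k\mathbb EZ_k^{-1}\le1-\eta\langle p,\ell\rangle+\frac{384\eta^2\Lambda^2}r+64\eta^2+\Big(\eta+\frac r{2K}\Big)\xi.$$
If $K=2^{\Lambda+1}$, then every $\nu_k>1/K$, so all gaps are empty by (2) and $\xi=0$. Otherwise $1/K\le1536\eta\Lambda/r$, and $\xi\le12/K$ by (2) and Lemma A.1. As $r\le\Lambda^2$, in both cases the last three terms total at most $C\eta^2\Lambda^2/r$. This proves (3).

Lemma B.1 now gives the regret bound, because $\eta H\Lambda^2/r=\Lambda/\eta=\sqrt{H\Lambda^3/r}$. □

### B.3 The bandit block bound

**Algorithm 2** (One block of capacity $H$). Set $K=\lceil H^{1/3}/\Lambda\rceil$ and $\eta=1/(100K^2\Lambda^2)$. Start from uniform $p$ and repeat:

1. Form the anchors of $\nu=p$. Draw $i$ uniformly from $\{0,\dots,K-1\}$, and draw a probe $R$ of $B_i$. Index its weights from Lemma A.2 by $k\in B_i$, and put $w_{a_i}=0$.
2. With probability $1/2$, play $S=C_{a_i}$ and set $\hat\ell_k=2K(1-w_k)f(S)$ for $k\in G_i$. Otherwise play $S=C_{a_i}\cup R$ and set $\hat\ell_k=2Kw_kf(S)$ for $k\in G_i$.
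3. Set $\hat\ell_k=0$ outside $G_i$, and update $p_k\propto p_k/(1+\eta\hat\ell_k)$.

**Lemma B.3.** *The expected regret of Algorithm 2 in a block is at most $CH^{2/3}\Lambda$.*

*Proof.* If $H<\Lambda^3$, the trivial bound suffices, so assume $H\ge\Lambda^3$. Put $\ell_k=f(C_k)$. For $k\in G_i$,
$$\mathbb E\hat\ell_k=\ell_{a_i}+\mathbb E[w_kh_i(R)].$$
This equals $\ell_k$ at an anchor and lies in $[\ell_k-14\omega_i,\ell_k]$ on $B_i$. By (2) and Lemma A.1, the $p$-averaged bias is at most $84/K$.

Also $|\hat\ell_k|\le50K\Lambda\le1/(2\eta)$ and $\mathbb E\hat\ell_k^2\le2500K\Lambda^2$. Thus (4) shows that $Z_k=1+\eta\hat\ell_k$ satisfies (3) with $\epsilon=134/K$.

It remains to compare the played set with $p$. For uniform $u\in[0,1)$, the index $k(u)=\min\{k:p_0+\dots+p_k>u\}$ has law $p$. When $i/K\le u<(i+1)/K$, it lies between $a_i$ and $\min\{a_{i+1},n\}$. The chain has total variation at most $6$, so $K^{-1}\sum_i\ell_{a_i}\le\langle p,\ell\rangle+6/K$. Adding the probe costs at most $\sum_i\omega_i/(2K)\le3/K$.

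By Lemma B.1, the expected regret is at most $143H/K+200K^2\Lambda^3\le943H^{2/3}\Lambda$. □

### B.4 Aggregation across blocks and epochs

Add and subtract the played payoffs in $\mathrm{Reg}_T$. The minimum over a cell is attained at a vertex, so $\mathrm{Reg}_T$ is at most the sum of both players' block regrets. With our step size, projected ascent has block regret at most $L_yD_{\mathcal Y}\sqrt H$ on every sequence of concave payoffs (Zinkevich, 2003).

The capacities in epoch $j$ are distinct powers of two not exceeding $|I_j|$. Summing geometric series and using concavity gives, on every path,
$$\sum_{\text{blocks}}\sqrt H\le4\sqrt{ET},\qquad\sum_{\text{blocks}}H^{2/3}\le3E^{1/3}T^{2/3}.$$
Since $y_t$ depends only on earlier rounds, Lemmas B.2 and B.3 apply conditionally at the start of each block. Together with $\Lambda/\sqrt r\le\sqrt3\,(1+\Lambda/\sqrt q)$, this proves both expectation bounds.

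Now suppose the boundaries are fixed. Over the blocks where Algorithm 1 updates its weights, average the variables $\zeta$ with deterministic weights proportional to $1/\eta$. By convexity the average $\bar\zeta$ satisfies $\mathbb Ee^{\bar\zeta}\le1$, so $\bar\zeta\le\log(2/\delta)$ with probability at least $1-\delta/2$. By the Azuma–Hoeffding inequality, sampling the played vertex adds at most $\sqrt{2T\log(2/\delta)}$ with the same probability. Both contributions fit within the factor stated in Theorem 4.1. □

## C Proofs: Lower Bounds

It suffices to treat one epoch of $H$ rounds with $C_k=[k]$. We then rescale the losses, use an independent copy in each epoch, and give leftover rounds zero loss.

### C.1 Following the learner's posterior

A *template* consists of $m<n$ distributions, indexed by $v\in\{0,\dots,m-1\}$, over bounded submodular functions on $[m]$. Write $\bar f_v$ for their means, and suppose $\bar f_v([k])\le\bar f_v([v])+\Delta$ for all $k$ and $v$.

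An *action* $A$ is a point $x\in[0,1]^m$ together with a batch of sets. For uniform $v$, let $\iota(A)$ be the mutual information between $v$ and the answers, and let
$$\rho(A)=\mathbb E_v\big[(\bar f_v)_L(x)-\bar f_v([v])\big].$$
In our templates, the answers are discrete or have densities.

**Lemma C.1.** *An adaptive adversary on $[n]$, with the same bound on its losses, forces expected regret at least*
$$H\inf_A\Big\{\rho(A)-\Delta\,\frac{\log2+H\iota(A)}{\log(n/m)}\Big\}.$$
*Under bandit feedback, the infimum runs over bandit actions.*

*Proof.* Draw $V$ uniformly from $(0,1]$ and put $k^*=\lceil nV\rceil$. Before each round, compute the posterior of $V$ from the earlier actions and answers. It has a density and does not depend on the learner's rule. We may therefore condition on the learner's private randomness.

Let $X_i$ be the least posterior $i/m$-quantile for $1\le i<m$, and let $X_m=1$. Put $e_i=\lceil nX_i\rceil$ and $v=|\{i:X_i<V\}|$. Given the earlier actions and answers, $v$ is uniform. Draw $\tilde f$ from distribution $v$ and use the loss
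$$f_t(S)=\tilde f(\{i:e_i\in S\}).$$
Preimages preserve unions and intersections, so $f_t$ is submodular. The learner's choice induces a template action $A_t$, with point $(x_{t,e_i})_{i\in[m]}$ and the same loss and answers.

By the chain rule, the transcript carries information $J=\sum_t\mathbb E\,\iota(A_t)$ about $V$. The list $\{e_1,\dots,e_m\}$ is determined by a part of that transcript, and it would contain an independent copy of $k^*$ with probability at most $m/n$. Data processing for relative entropy gives the list form of Fano's inequality:
$$\Pr[k^*\in\{e_1,\dots,e_m\}]\le\frac{\log2+J}{\log(n/m)}.$$
Outside this event, $\{i:e_i\le k^*\}=[v]$. On it, that set is still a prefix. So the expected regret to $C_{k^*}$ in round $t$ is at least $\mathbb E\rho(A_t)-\Delta(\log2+J)/\log(n/m)$. Sum over $t$ and substitute the formula for $J$. □

### C.2 The Hilbert kernel and two submodular functions

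**Lemma C.2.** *Let $s$ be an integer with $\lambda=\log s\ge20$. Put $\kappa_{v,i}=1/(i-v-\frac12)$ for $0\le v<s$ and $i\in[s]$. Then $\|\kappa_v\|_\infty\le2$ and $\|\kappa_v\|_1\le3\lambda$. For uniform $v$ and every $z\in[-1,1]^s$,*
$$\mathbb E_v\langle\kappa_v,z\rangle^2\le\pi^2\|z\|_2^2/s,\qquad\mathbb E_v\big[\langle\kappa_v,z\rangle-\kappa_v([v])\big]\ge\lambda/2.$$

*Proof.* The sup-norm bound is immediate, and the $\ell_1$ bound follows from $\sum_{j=1}^s(j-\frac12)^{-1}\le2+\log s$. The numbers $1/(j-\frac12)$, $j\in\mathbb Z$, are the Fourier coefficients of $\pi\mathrm i\,e^{\mathrm i\theta/2}$ on $[0,2\pi)$. By Parseval's identity, convolution with them has norm $\pi$, which gives the first displayed inequality. In particular, $|\mathbb E_v\langle\kappa_v,z\rangle|\le\pi$. Finally, $-\kappa_v([v])\ge\log(v+1)$, whose mean is $\log(s!)/s\ge\lambda-1$. □

On subsets of $[m]$, with $\max\varnothing=0$, define
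$$\psi_i^+(S)=\mathbb 1\{\max S\ge i\},\qquad\psi_i^-(S)=-\mathbb 1\{[i]\subseteq S\}.$$
The first is a coverage function of $S$. The second is, up to a constant, a coverage function of the complement of $S$. Both are therefore submodular. Moreover, $\psi_i^\sigma(S)\ge\sigma\mathbb 1\{i\in S\}$, with equality on prefixes.

### C.3 Proof of Theorem 5.1

**The full-information term.** We use the halving construction of Ben-David et al. (2009). Let $d=\lfloor\log_2(n+1)\rfloor$, and start with $2^d$ consecutive chain indices. Run $d$ phases of length $\lfloor H/d\rfloor$. In each phase, let $j$ be the first index of the upper half and use losses $\sigma_t\mathbb 1\{j\in S\}$ with independent uniform signs. Then keep the better half.

The learner has expected loss zero. By Khintchine's inequality, the surviving vertex has expected loss at most $-c\sqrt{H/d}$ in each phase. The regret is thus at least $c\sqrt{H\Lambda}$.

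**The template.** Let $m=\lfloor\sqrt{\min\{n,H/\Lambda\}}\rfloor$ and $\lambda=\log m$. If $\lambda<20$, the bound above proves the theorem. Otherwise apply Lemma C.2 with $s=m$, and put $\gamma=\sqrt{\log n/(1000qH)}$, so that $2\gamma m\le1$.

Given $v$, draw $i$ uniformly from $[m]$, draw a sign $\sigma$ of mean $\gamma m\kappa_{v,i}$, and output $\psi_i^\sigma$. Then $\bar f_v(S)\ge\gamma\kappa_v(S)$, with equality on prefixes. Hence $\rho(A)\ge\gamma\lambda/2$ for every action, and we may take $\Delta=3\gamma\lambda$.

**Information.** For fixed $\sigma$, each answer is a threshold function of $i$. A batch therefore cuts $[m]$ into at most $q+1$ intervals $I$ on which all answers are constant. The answers are determined by $(\sigma,I)$, whose law is
$$P_v(\sigma,I)=P_*(\sigma,I)+\frac{\sigma\gamma\kappa_v(I)}2,\qquad P_*(\sigma,I)=\frac{|I|}{2m}.$$
Mutual information is at most the mean $\chi^2$-divergence from any fixed reference law. Lemma C.2 gives
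$$\iota(A)\le\sum_{\sigma,I}\frac{\gamma^2m}{2|I|}\,\mathbb E_v\kappa_v(I)^2\le\pi^2(q+1)\gamma^2\le\frac{\log n}{50H}.$$
Since $\log(n/m)\ge\frac12\log n\ge20$, we get $(\log2+H\iota(A))/\log(n/m)\le1/12$. Lemma C.1 now gives regret at least $H\gamma\lambda/4\ge c\lambda\sqrt{H\Lambda/q}$. Use whichever of the two adversaries gives the larger bound. □

### C.4 Proof of Theorem 5.3

We first construct bounded noise that hides small shifts.

**Lemma C.3.** *Let $\xi$ have density $\varphi(o)=\frac52(1-|o|)_+^4$. If $\mu$ is independent of $\xi$ and $|\mu|\le\epsilon$, where $0<\epsilon\le1/2$, then $I(\mu;\mu+\xi)\le C(\mathbb E\mu^2+\epsilon^4)$.*

*Proof.* Write $u(o)=(1-|o|)_+$. On $[-2,2]$, use the reference density $\varphi_*=(1-\epsilon^4)\varphi+\epsilon^4/4$. It satisfies $\varphi_*\ge(u+\epsilon)^4/32$ and $\chi^2(\varphi\|\varphi_*)\le(1-\epsilon^4)^{-1}-1\le2\epsilon^4$. Also $|\varphi(o-\mu)-\varphi(o)|\le10|\mu|(u(o)+\epsilon)^3$. Therefore
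$$\chi^2(\varphi(\cdot-\mu)\|\varphi_*)\le6400\mu^2\int_{-2}^2(u+\epsilon)^2\,do+4\epsilon^4.$$
Average over $\mu$. □

**The template.** Put $b=\lceil H^{1/3}\rceil$, $s=\lfloor\sqrt{n/b}\rfloor$, $m=bs$, and $\lambda=\log s$. The hypotheses give $\max\{20,c\Lambda\}\le\lambda\le\Lambda$, and $\log(n/m)\ge\lambda$. Let $\gamma=c_0H^{-1/3}$ for a small constant $c_0$.

Split $[m]$ into $b$ consecutive groups of size $s$. For $v=gs+v'$ with $0\le v'<s$, define the modular function
$$\theta_v(S)=\sum_{i=1}^s\kappa_{v',i}\big(\mathbb 1\{gs+i\in S\}-\mathbb 1\{gs+s\in S\}\big).$$
It satisfies $|\theta_v|\le3\lambda$ and $\theta_v([v])=\kappa_{v'}([v'])$. It vanishes unless $S$ *splits* group $g$, that is, contains some but not all of it.

Let $[a]$ be the longest prefix contained in $S$, and define the submodular penalty
$$\Psi(S)=\frac1m\sum_{i=1}^m\big(\psi_i^+(S)+\psi_i^-(S)\big)=\frac{\max S-a}m\in[0,1].$$
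It vanishes on prefixes. Every split group except the first and last lies in $(a,\max S]$, so at most $2+b\Psi(S)$ groups are split.

Given $v$, output $\Psi+\gamma\theta_v+\xi$, with the same noise $\xi$ for all sets. For small $c_0$ we have $\epsilon:=3\gamma\lambda\le1/2$, so this submodular function is bounded by $3$. We may take $\Delta=6\gamma\lambda$.

**The price of information.** For the bandit action $S$, Lemmas C.2 and C.3 give
$$\rho(S)\ge\Psi(S)+\gamma\lambda/2,\qquad\iota(S)\le C\big(\gamma^2\Psi(S)+\gamma^2/b+\gamma^4\lambda^4\big).$$
Using $b\ge H^{1/3}\ge\lambda^3$, we obtain
$$\Delta\,\frac{\log2+H\iota(S)}{\log(n/m)}\le6\gamma\log2+C\big(c_0^3\Psi(S)+c_0^2\gamma+c_0^4\gamma\lambda\big).$$
Since $6\log2\le\lambda/4$, the right side is at most $\Psi(S)+3\gamma\lambda/8$ for small enough $c_0$. Lemma C.1 gives regret at least $H\gamma\lambda/8\ge cH^{2/3}\Lambda$. □

### C.5 Proof of Proposition 5.4

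Draw $v$ uniformly from $[n]$. For $H'=\min\{H,\lfloor n/(4q)\rfloor\}$ rounds, use $f=\psi_{v+1}^++\psi_v^-$ on $[n]$, where $\psi_{n+1}^+=0$. Use zero loss afterwards. Then $|f|\le1$ and $f(S)\ge-\mathbb 1\{S=C_v\}$, with equality on the chain.

Consider the learner's run on all-zero answers. During the first $H'$ rounds, that run evaluates $C_v$ with probability at most $1/4$. Otherwise it coincides with the real run. In each round, the Lovász decomposition of its point puts expected weight at most $1/n\le1/4$ on $C_v$. The learner's expected loss per round is therefore at least $-1/2$, while $C_v$ has loss $-1$. □

## D Related Work and Positioning

**Cell-local and limited-advice learning.** The epochwise benchmark and its restart analysis come from Anonymous (2027). Li et al. (2026) also study regret through changes of polyhedral cells, under full information. Table 1 compares minimizer terms. Its limited-advice and multi-armed rows are the standard guarantees, restarted in each epoch.

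*Table 1: Minimizer regret, omitting $M$ and constants.*

| Method | Feedback per round | Upper bound |
|---|---|---|
| Anonymous (2027) | $n+1$ values | $\sqrt{ET\log n}$ |
| Seldin et al. (2014) | $q$ values | $\sqrt{ET(n/q)\log n}$ |
| Theorem 4.1 | $q\ge2$ values | $\sqrt{ET\log n}\,(1+\log n/\sqrt q)$ |
| Audibert & Bubeck (2010) | bandit | $\sqrt{ETn}$ |
| Theorem 4.2 | bandit | $E^{1/3}T^{2/3}\log n$ |

The new bandit bound is the smaller of the two when $T/E\ll n^3/\log^6n$.

**Ordered experts.** Zuo (2026) studies two-point feedback in a bounded-variation model and a separated monotone model. That paper also shows that one-point regret for $N\le T$ experts of bounded variation is $\Theta(\sqrt{NT})$. Our edge tests use only bounded variation, and we claim no priority for exploiting it through two-point differences. The losses in Proposition 5.4 have bounded variation, so polylogarithmic dependence on $n$ at all horizons needs more than this. Placing queries at quantiles of exponential weights appears in Okoroafor et al. (2023), for estimating monotone functions.

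**Global submodular minimization.** Hazan & Kale (2012) and Ito (2019) compete with all $2^n$ sets, and their bounds are polynomial in $n$. With a constant number $q\ge2$ of evaluations, Ito's optimal optimization error is $\Theta(n/\sqrt T)$. Our bounds concern the smaller comparator class of a supplied cell.

**Techniques.** Lemma A.1 extends the known $\ell_1$ bound on Lovász subgradients (Jegelka & Bilmes, 2011; Hazan & Kale, 2012). Lemma A.2 combines dyadic prefix decompositions (Fenwick, 1994), random-sign sketches (Charikar et al., 2002), and the monotone gradients of the multilinear extension (Vondrák, 2008). Lemma B.1 follows the exponential-moment analyses of Audibert & Bubeck (2010) and Neu (2015). The lower bounds borrow from posterior matching (Shayevitz & Feder, 2011), chi-square contraction (Acharya et al., 2020), and the logarithmic gap between the Hilbert matrix and its triangular part (Kwapień & Pełczyński, 1970).

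## E Scope Summary

The upper bounds hold for all $n$, $E$, and $T$. They are randomized and have large, unoptimized constants, whereas (1) is deterministic and pathwise. They use submodularity outside the cell, so they do not cover arbitrary losses that are merely affine on each cell. The matching lower bounds use adaptive adversaries and apply in the ranges stated in Section 5.
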